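# Second-Order Sensitivity of Fully Parameterized Convex Problems without Nondegeneracy, with Applications to Regularized Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the optimal value of a convex program whose objective and finitely many constraints are twice continuously differentiable and depend arbitrarily on a parameter. We assume the Slater condition, independent equality constraints, and local boundedness of the least-norm solution. Uniqueness of solutions or multipliers, strict complementarity and second-order conditions are not assumed. We prove that the value function has a second-order Taylor expansion almost everywhere, although it need not be a difference of convex functions. If the second derivatives of the data are locally Lipschitz, we give a formula for the second directional derivative (possibly $-\infty$) at every parameter. In that case, for almost every parameter, the classical sensitivity system yields the Hessian at every primal-dual solution, even when it is singular. For the Tikhonov-regularized log-barrier smoothing of Borges, Sagastizábal and Solodov we deduce gradient consistency almost everywhere. Under the same Lipschitz condition, the Hessians of the regularized optimal value converge locally in measure. An application is given to nonconvex two-stage programs whose second-stage parameter is bounded and has a density.

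**keywords** Sensitivity Analysis, Value Functions, Alexandrov's Theorem, Interior Penalty Smoothing, Gradient Consistency, Two-Stage Stochastic Programming.

**AMS** 90C31 90C25 49J52 90C15.

## 1 Introduction and motivation

This work concerns second derivatives of the value function

$$v(x):=\min_y\{f(x,y):\ A(x)y=b(x),\ \ g_i(x,y)\le0,\ i=1,\dots,m\},\tag{1}$$

where the data are smooth, and convex in $y$ only.

A motivating instance is the recourse function of a two-stage linear program in which the first-stage decision changes all the second-stage data:

$$v(x)=\min\{a(x)^\top y:\ A(x)y=b(x),\ y\ge0\}.$$

This function is in general nonconvex and nonsmooth. To minimize such functions, Borges, Sagastizábal and Solodov [BSS21] replace (1) by

$$w^\varepsilon(x):=\min_y\Big\{f(x,y)-\varepsilon\sum_{i=1}^m\ln(-g_i(x,y))+\frac{\varepsilon\mu}2\|y\|^2:\ A(x)y=b(x)\Big\}.\tag{2}$$

The solution $y^\varepsilon(x)$ is differentiable in $x$, and $v^\varepsilon(x):=f(x,y^\varepsilon(x))$ is passed to a nonlinear programming solver. They show that $v^\varepsilon\to v$ with locally bounded gradients. They prove gradient consistency for $w^\varepsilon$, when both $v$ and $w^\varepsilon$ are convex.

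This leaves open whether the computed derivatives approximate those of $v$, and whether $v$ has any curvature for a Newton-type solver to use. Fiacco's theory [Fia76; Fia83] answers both questions under linear independence of the active gradients, strict complementarity and the second-order sufficient condition. The purpose of (2) is to do without these three conditions, and they may fail for every $x$.

We show that for convex problems much of the second-order theory survives without them. Under the assumptions of [BSS21], listed in Section 2, the following holds.

- The function $v$ is twice differentiable almost everywhere, in the sense of Alexandrov's theorem (Theorem 2).
- If the data have locally Lipschitz second derivatives, then $v$ has a second directional derivative in $[-\infty,\infty)$ at *every* point, given by explicit linear and quadratic programs (Theorem 1).
- For almost every $x$, Fiacco's linear system is solvable at every primal-dual solution. With locally Lipschitz second derivatives, each of its solutions gives the Hessian of $v$ (Theorem 3).
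- For fixed $\mu>0$, both $v^\varepsilon$ and $w^\varepsilon$ are gradient consistent almost everywhere (Theorem 4). With locally Lipschitz second derivatives, $\nabla^2w^\varepsilon$ converges to the Hessian of $v$ locally in measure (Theorem 5).

We obtain convergence of the Hessians at almost every point only when $\nabla^2_{yy}f$ is positive definite. The exceptional null set in Theorem 4 cannot be removed.

Regarding earlier work, the first directional derivative of (1) is given by Gol'shtein's theorem [Gol72], which needs no second-order condition. The second-order expansions for general nonlinear programs that we know assume a second-order sufficient condition or quadratic growth [GJ88; Sha88; AC90; BI95; BS00]. The upper estimate in Theorem 1 comes from that literature; what is new is that convexity makes it exact. The closest result of this kind is Kiselman's [Kis86]: the marginal function of a *jointly* convex function of two real variables with Lipschitz second derivatives is twice differentiable. Estimates for generalized Hessians of value functions are given in [Zem22].

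Alexandrov's theorem applies directly when $v$ is a difference of convex functions. This is so for a fixed compact feasible set (see [AJPT26] for recourse functions) and for quadratic programs with fixed matrices [NPR19]. It fails for (1) even with $C^\infty$ data, as Section 7 shows. A convex-concave structure of certain nonconvex recourse functions is exploited in [LC24]. Genericity theorems [SR79; DL11] obtain nondegeneracy by adding perturbations to the problem. Here the parameterization is given and nothing is added. The first-order formula that holds almost everywhere (Proposition 1) is essentially due to Milgrom and Segal [MS02].

Two observations drive the proofs. First, a stationarity residual of order $t^2$ costs only $o(t^2)$ in value if solutions converge, however slowly. Second, the gap between $v$ and a paraboloid lying above it controls the variation of the multipliers. This turns upper quadratic bounds into lower ones.

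Section 2 states the assumptions and tools. Section 3 proves the directional formula. Section 4 gathers the bounds used in Section 5 to prove twice differentiability. Section 6 treats the smoothing and two-stage programs, and Section 7 contains counterexamples.

## 2 The setting and main ingredients

### 2.1 Blanket assumptions and regularized pairs

The following is assumed throughout, for all $x\in\mathbb R^n$.

1. The functions $f(x,\cdot)$ and $g_i(x,\cdot)$ are convex.
2. The data $f,g_i,A,b$ are twice continuously differentiable in all their variables.
3. The rows of $A(x)$ are linearly independent.
4. Some $y$ satisfies $A(x)y=b(x)$ and $g_i(x,y)<0$ for all $i$.
5. The solution set $S(x)$ of (1) is nonempty, and $\operatorname{dist}(0,S(\cdot))$ is locally bounded.

These are the blanket assumptions of [BSS21] together with condition (14) of that paper. The sets $S(x)$ may be unbounded. When explicitly stated, we also use one of the following conditions.

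- **(L)** The second derivatives of the data are locally Lipschitz.
- **(P)** The matrix $\nabla^2_{yy}f$ is positive definite everywhere.

Write the constraints as $c_i=0$ for $i\in\mathcal E$ and $c_i\le0$ for $i\in\mathcal I$. Let

$$L(x,y,\lambda):=f(x,y)+\lambda^\top c(x,y),\qquad \mathcal M:=\{\lambda:\lambda_i\ge0\text{ for }i\in\mathcal I\}.$$

The set of active inequalities is $I(x,y)$, and $J(\lambda):=\mathcal E\cup\{i\in\mathcal I:\lambda_i>0\}$. The letter $C$ denotes constants that may change from line to line.

Fix $\mu>0$. For $\varepsilon\ge0$, let $\mathcal K^\varepsilon(x)$ be the set of pairs $(y,\lambda)$ with $y$ feasible in (1), $\lambda\in\mathcal M$, and

$$\nabla_yL(x,y,\lambda)+\varepsilon\mu y=0,\qquad \lambda_ic_i(x,y)=-\varepsilon\quad(i\in\mathcal I).\tag{3}$$

Then $\mathcal K^0(x)=S(x)\times\Lambda(x)$, where $\Lambda(x)\ne\emptyset$ is the set of Lagrange multipliers. For $\varepsilon>0$, the set $\mathcal K^\varepsilon(x)$ consists of one pair $(y^\varepsilon(x),\lambda^\varepsilon(x))$, which is a $C^1$ function of $x$ [BSS21, Prop. 2, Thm. 1]. If $x_k\to x$ and $\varepsilon_k\to0$, limits of pairs in $\mathcal K^{\varepsilon_k}(x_k)$ belong to $\mathcal K^0(x)$.

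For $(y,\lambda)\in\mathcal K^0(x)$ we have the saddle inequalities

$$L(x,y,\eta)\le v(x)\le L(x,z,\lambda)\qquad\text{for all }\eta\in\mathcal M\text{ and all }z.\tag{4}$$

If also $(y',\lambda')\in\mathcal K^0(x')$, they give

$$L(x',y',\lambda)-L(x,y',\lambda)\le v(x')-v(x)\le L(x',y,\lambda')-L(x,y,\lambda').\tag{5}$$

The next bounds are variants of those in [BSS21].

**Lemma 1 (Basic Bounds)** *Let $x$ and $z$ range over bounded sets. There is $C$ such that, for all $\varepsilon\in[0,1]$ and $(y,\lambda)\in\mathcal K^\varepsilon(x)$,*

$$\|\lambda\|\le C,\qquad 0\le f(x,y)-v(x)\le C\varepsilon,\qquad L(x,z,\lambda)\ge v(x)-C\varepsilon,\tag{6}$$

*and $\|y\|\le C$ if $\varepsilon>0$. Moreover, $v$ is locally Lipschitz.*

*Proof* Convexity and (3) give

$$L(x,z,\lambda)\ge f(x,y)-m\varepsilon-\varepsilon\mu y^\top(z-y).$$

Taking for $z$ the least-norm solution $y^*$, we get $0\le f(x,y)-v(x)\le\varepsilon(m+\mu y^\top y^*-\mu\|y\|^2)$. This bounds $y$ when $\varepsilon>0$, and the last two estimates in (6) follow.

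Let $x$ be near $\bar x$ and $\lambda\ne0$. Project a Slater point for $\bar x$ onto the affine space $\{z:c_i(x,z)=-\delta\lambda_i/\|\lambda\|,\ i\in\mathcal E\}$. For a small fixed $\delta>0$, the projection $z$ is bounded and satisfies $c_i(x,z)\le-\delta$ for $i\in\mathcal I$. Then $\lambda^\top c(x,z)\le-\delta\|\lambda\|$, and the last estimate in (6) bounds $\lambda$.

Lipschitz continuity follows from (5), applied with least-norm solutions. □

### 2.2 The auxiliary linear and quadratic programs

Fix $x$ and $y\in S(x)$. For a function $h$ of $(x,y)$, let $Dh(d,u)$ and $D^2h(d,u)$ be its first and second derivatives at $(x,y)$ along the vector $(d,u)$. Put

$$q_\lambda(d,u):=D^2f(d,u)+\sum_i\lambda_iD^2c_i(d,u).$$

For $\lambda\in\mathcal M$, this is a convex quadratic function of $u$.

The linearization of (1) in the direction $d$ is

$$\min_u\{Df(d,u):\ Dc_i(d,u)=0\ (i\in\mathcal E),\ \ Dc_i(d,u)\le0\ (i\in I(x,y))\}.\tag{7}$$

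Its dual maximizes $\nabla_xL(x,y,\lambda)^\top d$ over the nonempty polytope $\Lambda(x)$. Both problems therefore have solutions and a common value $\ell_1(y,d)$. Denote their solution sets by $U(y,d)$ and $\Lambda(y,d)$. For each $\lambda\in\Lambda(y,d)$, complementary slackness gives

$$U(y,d)=\{u:\ Dc_i(d,u)=0\ (i\in J(\lambda)),\ \ Dc_i(d,u)\le0\ (i\in I(x,y)\setminus J(\lambda))\}.\tag{8}$$

Since $\Lambda(y,d)$ is compact, the minimax theorem allows us to define

$$\ell_2(y,d):=\inf_{u\in U(y,d)}\ \max_{\lambda\in\Lambda(y,d)}q_\lambda(d,u)=\max_{\lambda\in\Lambda(y,d)}\ \inf_{u\in U(y,d)}q_\lambda(d,u)\ \in[-\infty,\infty).\tag{9}$$

A convex quadratic function that is bounded below on a polyhedron attains its minimum there. If $u$ minimizes $q_\lambda(d,\cdot)$ on (8), the optimality conditions provide $\nu$ with

$$\begin{gathered}\nabla^2_{yx}L\,d+\nabla^2_{yy}L\,u+\sum_i\nu_i\nabla_yc_i=0,\\ \nu^\top c(x,y)=0,\qquad\nu^\top Dc(d,u)=0,\qquad\nu_i\ge0\ \ (i\notin J(\lambda)).\end{gathered}\tag{10}$$

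### 2.3 Tools from real analysis

We use two classical results.

*Hoffman's lemma* [Hof52]. The distance from a point to the solution set of a consistent system of linear equations and inequalities is at most a constant times the residual. The constant does not depend on the right-hand side.

*The Alexandrov–Mignot theorem* [RW09, Thms. 13.2, 13.51]. If $\psi:\mathbb R^n\to\mathbb R$ is convex, then for almost every $x$ there is a quadratic polynomial $T$ such that $\psi(x')=T(x')+o(\|x'-x\|^2)$, and all subgradients at $x'$ lie within $o(\|x'-x\|)$ of $\nabla T(x')$.

Call a set $Z\subset\mathbb R^n\times\mathbb R^l$ *thick* at $(x,z)\in Z$ if, for every $d\in\mathbb R^n$ and all positive $t_k\to0$, there are $(x_k,z_k)\in Z$ with

$$(x_k-x)/t_k\to d,\qquad z_k\to z.$$

The case $l=0$ is allowed. Neither of the next two lemmas requires measurability.

**Lemma 2 (Almost Every Fiber Is Thick)** *Let $Z\subset\mathbb R^n\times\mathbb R^l$. For almost every $x$, the set $Z$ is thick at all of its points of the form $(x,z)$.*

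*Proof* Take a countable base of balls $B\subset\mathbb R^l$. Let $X_B$ be the closure of the projection of $Z\cap(\mathbb R^n\times B)$ onto $\mathbb R^n$. For every $B$, discard the points of $X_B$ that are not density points of $X_B$. This removes a null set.

If $x$ remains, $(x,z)\in Z$ and $z\in B$, then $\operatorname{dist}(x+t_kd,X_B)=o(t_k)$. Hence

$$\limsup_k\ \inf_{(x',z')\in Z}\big\{\|x'-x-t_kd\|/t_k+\|z'-z\|\big\}\le\operatorname{diam}B,$$

and $B$ can be arbitrarily small. □

The following argument with touching paraboloids is standard in the theory of elliptic equations.

**Lemma 3 (Touching Paraboloids)** *Let $\varphi$ be locally Lipschitz, and differentiable at the points of $E\subset\mathbb R^n$. Suppose that for some $K>0$,*

$$\varphi(x')\le\varphi(x)+\nabla\varphi(x)^\top(x'-x)+K\|x'-x\|^2\quad\text{whenever }x\in E,\ \|x'-x\|\le1/K.$$

*Then for almost every $x\in E$ there is a quadratic polynomial $T$, with $T(x)=\varphi(x)$ and $\nabla T(x)=\nabla\varphi(x)$, such that $\varphi(x')\le T(x')+o(\|x'-x\|^2)$. Along $E$ we have $\varphi(x')=T(x')+o(\|x'-x\|^2)$.*

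*Proof* Let $B$ be an open ball of diameter $1/K$ that meets $E$. Let $\psi(x')$ be the infimum of the displayed paraboloids over $x\in E\cap B$. Then $K\|\cdot\|^2-\psi$ is finite and convex. Also $\varphi\le\psi$ on $B$, with equality on $E\cap B$, so their gradients agree at those points of $E\cap B$ where $\psi$ is differentiable. Apply the Alexandrov–Mignot theorem, and cover $E$ by countably many such balls. □

## 3 Second directional derivatives of the value function

The next lemma replaces the second-order sufficient condition. It requires no rate for the convergence $y_k\to y$.

**Lemma 4 (Lower Expansion of the Lagrangian)** *Assume (L) or (P), and let $(y,\lambda)\in\mathcal K^0(x)$. Let $(d_k,u_k,\nu_k)\to0$ satisfy (10), with $\|u_k\|+\|\nu_k\|=O(\|d_k\|)$. Then $\lambda+\nu_k\in\mathcal M$ for large $k$, and for every sequence $y_k\to y$,*

$$\begin{aligned}L(x+d_k,y_k,\lambda+\nu_k)\ge{}&v(x)+\nabla_xL(x,y,\lambda)^\top d_k+\tfrac12q_\lambda(d_k,u_k)\\&+\sigma\|y_k-y-u_k\|^2-o(\|d_k\|^2).\end{aligned}\tag{11}$$

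*Here $\sigma=0$ under (L), and $\sigma>0$ under (P).*

*Proof* The sign condition in (10) gives $\lambda+\nu_k\in\mathcal M$ for large $k$. Thus $h_k:=L(x+d_k,\cdot,\lambda+\nu_k)$ is convex. By Taylor's formula and the second line of (10),

$$h_k(y+u_k)=v(x)+\nabla_xL(x,y,\lambda)^\top d_k+\tfrac12q_\lambda(d_k,u_k)+o(\|d_k\|^2).$$

The map $\nabla_yL$ vanishes at $(x,y,\lambda)$. By (10), so does its derivative along $(d_k,u_k,\nu_k)$. Hence $\nabla h_k(y+u_k)=o(\|d_k\|)$, and under (L) this gradient is $O(\|d_k\|^2)$.

Put $s_k:=\|y_k-y-u_k\|\to0$. Under (L), convexity gives

$$h_k(y_k)-h_k(y+u_k)\ge-O(\|d_k\|^2)\,s_k=-o(\|d_k\|^2).$$

Under (P), the functions $h_k$ are uniformly strongly convex near $y$. The same difference is then at least $2\sigma s_k^2-o(\|d_k\|)s_k\ge\sigma s_k^2-o(\|d_k\|^2)$ for some $\sigma>0$. □

**Theorem 1 (Second Directional Derivative)** *Assume (L). For all $x$ and $d$, Gol'shtein's formula $v'(x;d)=\min_{y\in S(x)}\ell_1(y,d)$ holds. If $S(x,d)$ denotes the set of minimizers in that formula, then*

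$$\lim_{t\searrow0}\frac{v(x+td)-v(x)-tv'(x;d)}{t^2/2}=\min_{y\in S(x,d)}\ell_2(y,d)\ \in[-\infty,\infty).\tag{12}$$

*Proof* We begin with the classical upper estimate. Take $y\in S(x)$ and $u\in U(y,d)$. Consider the linear program of minimizing $\nabla_yf^\top z+D^2f(d,u)$ subject to

$$\nabla_yc_i^\top z+D^2c_i(d,u)\ \begin{cases}=0,&i\in\mathcal E,\\ \le0,&i\in I(x,y)\text{ with }Dc_i(d,u)=0.\end{cases}$$

Its dual maximizes $q_\lambda(d,u)$ over $\Lambda(y,d)$, so it has a solution $z$. The point $y+tu+t^2z/2$ violates the constraints at $x+td$ by $o(t^2)$. Since multipliers are locally bounded, (4) gives

$$v(x+td)\le v(x)+t\ell_1(y,d)+\tfrac{t^2}2\max_{\lambda\in\Lambda(y,d)}q_\lambda(d,u)+o(t^2).\tag{13}$$

Now let $t_k\searrow0$ and $x_k:=x+t_kd$. Along a subsequence, the least-norm solutions $y_k\in S(x_k)$ converge to some $y\in S(x)$. The left inequality in (5), with $\lambda\in\Lambda(y,d)$, gives

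$$v(x_k)\ge v(x)+t_k\ell_1(y,d)+o(t_k).$$

Together with (13), this proves the first-order formula and shows that $y\in S(x,d)$.

By (13) and (9), the upper limit of the quotient in (12) is at most $\inf_{S(x,d)}\ell_2(\cdot,d)$. It remains to show that its lower limit along our subsequence is at least $\ell_2(y,d)$. We may assume that this number is finite.

Choose $\lambda$ attaining the outer maximum in (9), a minimizer $u$ of $q_\lambda(d,\cdot)$ on $U(y,d)$, and $\nu$ as in (10). Then (4) and Lemma 4, applied to $t_k(d,u,\nu)$, yield

$$v(x_k)\ge L(x_k,y_k,\lambda+t_k\nu)\ge v(x)+t_kv'(x;d)+\tfrac{t_k^2}2\ell_2(y,d)-o(t_k^2).\qquad\square$$

## 4 Technical bounds

This section uses only the blanket assumptions. Its aim is to enclose $v$ between two tangent paraboloids at almost every point.

For each index set $J$, let

$$Z_J:=\{(x,y,\lambda):\ (y,\lambda)\in\mathcal K^0(x),\ J(\lambda)=J\}.$$

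Let $X_1$ be the set of points $x$ at which $v$ is differentiable and above which every $Z_J$ is thick at all of its points. By Rademacher's theorem and Lemma 2, the complement of $X_1$ is null.

**Proposition 1 (Envelope Formula)** *If $x\in X_1$, then $\nabla_xL(x,y,\lambda)=\nabla v(x)$ for every $(y,\lambda)\in\mathcal K^0(x)$. Consequently $\Lambda(y,d)=\Lambda(x)$ and $\ell_1(y,d)=\nabla v(x)^\top d$.*

*Proof* Given $d$, thickness provides $(y_k,\lambda_k)\in\mathcal K^0(x_k)$ converging to $(y,\lambda)$, with $(x_k-x)/t_k\to d$. Divide (5) by $t_k$. Both outer terms tend to $\nabla_xL(x,y,\lambda)^\top d$, and the middle term tends to $\nabla v(x)^\top d$. □

**Proposition 2 (Upper Bound with a Multiplier Term)** *For each $x\in X_1$ there is $K\in\mathbb N$ with the following property. If $\|x'-x\|+\varepsilon\le1/K$ and $(y',\lambda')\in\mathcal K^\varepsilon(x')$, then*

$$v(x')+\tfrac1K\operatorname{dist}(\lambda',\Lambda(x))^2\le v(x)+\nabla v(x)^\top(x'-x)+K(\|x'-x\|^2+\varepsilon).\tag{14}$$

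*Proof* Fix $y\in S(x)$ and put $d:=x'-x$. Choose solutions of (7) for the $2n$ signed coordinate directions. Since $\ell_1(y,\cdot)$ is linear, a nonnegative combination of them gives $u\in U(y,d)$ with $\|u\|\le C\|d\|$.

The vector $p:=\nabla_yL(x,y,\lambda')$ is bounded. By (6) and Taylor's formula, for $\tau\in(0,1]$,

$$\begin{aligned}v(x')-C\varepsilon&\le L(x',y+u-\tau p,\lambda')\\&\le v(x)+\nabla v(x)^\top d+\sum_i\lambda_i'\,[c_i(x,y)+Dc_i(d,u)]-\tau\|p\|^2+C(\|d\|^2+\tau^2\|p\|^2),\end{aligned}$$

where $C\ge1$ does not depend on $\tau$. Take $\tau=1/(2C)$.

The bracket vanishes for equalities and is nonpositive for active inequalities. For inactive inequalities and small $d$, it is at most some fixed $-\delta<0$. Let $\beta$ be the sum of the $\lambda_i'$ over the inactive inequalities. We obtain

$$v(x')+\tfrac\tau2\|p\|^2+\delta\beta\le v(x)+\nabla v(x)^\top d+C(\|d\|^2+\varepsilon).$$

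The set $\Lambda(x)$ consists of those $\lambda\in\mathcal M$ that satisfy $\nabla_yL(x,y,\lambda)=0$ and vanish on the inactive inequalities. Hoffman's lemma gives $\operatorname{dist}(\lambda',\Lambda(x))\le C(\|p\|+\beta)$. As $\beta$ is bounded, (14) follows. □

Let $E_K$ be the set of $x\in X_1$ for which Proposition 2 holds with the constant $K$. These sets increase with $K$.

**Proposition 3 (Lower Bound)** *For almost every $x$ there is $K\in\mathbb N$ such that*

$$v(x')\ge v(x)+\nabla v(x)^\top(x'-x)-K\|x'-x\|^2\quad\text{whenever }\|x'-x\|\le1/K.\tag{15}$$

*Proof* Let $E_{K,J}$ consist of those $x\in E_K$ for which $\Lambda(x)$ has a vertex $\lambda(x)$ with $J(\lambda(x))=J$. These countably many sets cover $X_1$. By Lemmas 2 and 3, it suffices to treat a point $x\in E_{K,J}$ at which $E_{K,J}$ is thick and

$$v(x')=v(x)+\nabla v(x)^\top(x'-x)+O(\|x'-x\|^2)\qquad\text{for }x'\in E_{K,J}.\tag{16}$$

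Fix $y\in S(x)$. The vectors $\nabla_yc_i(x,y)$, $i\in J$, are linearly independent, since otherwise the vertex $\lambda(x)$ could be moved in two opposite directions within $\Lambda(x)$. For $x'\in E_{K,J}$, relations (14) and (16) give $\operatorname{dist}(\lambda(x'),\Lambda(x))=O(\|x'-x\|)$. Therefore

$$\sum_{i\in J}(\lambda_i(x')-\lambda_i(x))\nabla_yc_i(x,y)=\nabla_yL(x,y,\lambda(x'))=O(\|x'-x\|).$$

By linear independence, $\lambda(x')-\lambda(x)=O(\|x'-x\|)$ on $E_{K,J}$.

Now let $x_k\to x$ be arbitrary, with $r_k:=\|x_k-x\|>0$. Fix a simplex whose interior contains the closed unit ball. By thickness there are $x_k^0,\dots,x_k^n\in E_{K,J}$ such that the vectors $(x_k^j-x)/r_k$ converge to its vertices. For large $k$, we can then write $x_k$ as a convex combination $\sum_j\alpha_k^jx_k^j$.

Let $y_k$ be the least-norm element of $S(x_k)$. The points $(x_k^j,\lambda(x_k^j))$ lie within $O(r_k)$ of each other. The functions $L(\cdot,y_k,\cdot)$ have uniformly Lipschitz gradients on bounded sets. Using (4) twice, we get

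$$v(x_k)\ge L\Big(x_k,y_k,\sum_j\alpha_k^j\lambda(x_k^j)\Big)\ge\sum_j\alpha_k^jL(x_k^j,y_k,\lambda(x_k^j))-O(r_k^2)\ge\sum_j\alpha_k^jv(x_k^j)-O(r_k^2).$$

By (16), the right-hand side is $v(x)+\nabla v(x)^\top(x_k-x)-O(r_k^2)$. Since the sequence was arbitrary, (15) holds with a suitable constant. □

## 5 Twice differentiability and the sensitivity system

**Theorem 2 (Alexandrov Theorem for Value Functions)** *Under the blanket assumptions, there is a set $X^*\subset X_1$ with null complement such that each $x\in X^*$ has a symmetric matrix $H(x)$ with the following properties. Put*

$$T(x'):=v(x)+\nabla v(x)^\top(x'-x)+\tfrac12(x'-x)^\top H(x)(x'-x).$$

*Then, as $x'\to x$ and $\varepsilon\to0$:*

*(i) $v(x')=T(x')+o(\|x'-x\|^2)$.*

*(ii) $\operatorname{dist}(\lambda',\Lambda(x))=O(\|x'-x\|+\sqrt\varepsilon)$, uniformly over $(y',\lambda')\in\mathcal K^\varepsilon(x')$.*

*(iii) $\nabla_xL(x',y',\lambda')=\nabla T(x')+o(\|x'-x\|)$, uniformly over $(y',\lambda')\in\mathcal K^0(x')$ with $y'$ in a bounded set. The same expansion holds for all Clarke subgradients of $v$ at $x'$.*

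*Proof* Let $F_K$ be the set of points of $E_K$ that satisfy (15) with the same $K$. These sets cover almost all of $\mathbb R^n$. For $x\in F_K$, inequalities (14) and (15) give

$$\operatorname{dist}(\lambda',\Lambda(x))^2\le2K^2(\|x'-x\|^2+\varepsilon),\tag{17}$$

which is (ii).

Apply Lemma 3 on $F_K$ to both $v$ and $-v$. Let $X^*$ consist of the points $x$ such that, for some $K$, we have $x\in F_K$, both conclusions hold at $x$, and $F_K$ is thick at $x$. At such a point, $v$ lies between two quadratic polynomials up to $o(\|x'-x\|^2)$. Both agree with $v$ to that order along $F_K$, so by thickness they coincide. This proves (i).

Suppose the first claim in (iii) fails. Then there are $x_k\to x$ with $r_k:=\|x_k-x\|>0$, bounded pairs $(y_k,\lambda_k)\in\mathcal K^0(x_k)$, and $\delta>0$ such that

$$e_k:=\nabla_xL(x_k,y_k,\lambda_k)-\nabla T(x_k)\qquad\text{satisfies}\qquad\|e_k\|\ge\delta r_k.$$

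We may assume that $(x_k-x)/r_k$ converges and that $e_k/\|e_k\|\to-d$. Fix $s\in(0,1)$. By thickness there are $x_k'\in F_K$ with $(x_k'-x_k)/r_k\to sd$.

Inequality (17), at the base point $x_k'$, gives $\lambda_k'\in\Lambda(x_k')$ with $\|\lambda_k'-\lambda_k\|\le2K\|x_k'-x_k\|$. The right inequality in (5) then yields

$$v(x_k')-v(x_k)\le\nabla_xL(x_k,y_k,\lambda_k)^\top(x_k'-x_k)+Cs^2r_k^2.$$

On the other hand, (i) gives

$$v(x_k')-v(x_k)\ge\nabla T(x_k)^\top(x_k'-x_k)-Cs^2r_k^2-o(r_k^2).$$

Here $C$ does not depend on $s$. Thus $e_k^\top(x_k'-x_k)\ge-2Cs^2r_k^2-o(r_k^2)$. The left-hand side equals $-(s+o(1))\|e_k\|r_k$, so $\delta\le2Cs$. This is false for small $s$.

Finally, the Clarke subdifferential is the convex hull of the limits of gradients taken along the full-measure set $X_1$. By Proposition 1, the expansion just proved applies to these gradients. □

**Remark 1** The proof of Theorem 2 uses only that the first derivatives of the data are locally Lipschitz.

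We next compute $H(x)$. For $(y,\lambda)\in\mathcal K^0(x)$ and $J=J(\lambda)$, the sensitivity system in the unknowns $(u,\nu)$ is

$$\nabla^2_{yx}L\,d+\nabla^2_{yy}L\,u+\sum_{i\in J}\nu_i\nabla_yc_i=0,\qquad Dc_i(d,u)=0\ \ (i\in J),\qquad\nu_i=0\ \ (i\notin J).\tag{18}$$

Its matrix is nonsingular under Fiacco's assumptions. Here it may be singular for every $x$.

**Theorem 3 (The Sensitivity System Is Valid Almost Everywhere)** *Let $x\in X^*$, $H=H(x)$, $(y,\lambda)\in\mathcal K^0(x)$ and $d\in\mathbb R^n$.*

*(i) System (18) has a solution. Moreover, $q_\lambda(d,u)\ge d^\top Hd$ whenever $Dc_i(d,u)=0$ for all $i\in J$.*

*(ii) Under (L) or (P), every solution of (18) satisfies $q_\lambda(d,u)=d^\top Hd$, and some solution has $u\in U(y,d)$.*

*(iii) Under (P), the solution mapping of (1) is single-valued and differentiable at $x$. Its derivative along $d$ is the component $u$ of any solution of (18).*

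*Proof* Let $V(d):=\{u:Dc_i(d,u)=0,\ i\in J\}$. By Proposition 1 and (8), it contains $U(y,d)$, so it is nonempty for every $d$. By thickness, choose $(x_k,y_k,\lambda_k)\in Z_J$ converging to $(x,y,\lambda)$, with $x_k=x+t_kd_k$ and $d_k\to d$.

Given $u\in V(d)$, linear algebra provides $u_k\in V(d_k)$ with $u_k\to u$. Both $\lambda_k$ and $\lambda$ vanish outside $J$. Hence $L(x,y,\lambda_k)=v(x)$, and the derivative of $L(\cdot,\cdot,\lambda_k)$ at $(x,y)$ along $(d_k,u_k)$ is $Df(d_k,u_k)=\nabla v(x)^\top d_k$. Therefore

$$v(x_k)\le L(x_k,y+t_ku_k,\lambda_k)=v(x)+t_k\nabla v(x)^\top d_k+\tfrac{t_k^2}2q_\lambda(d,u)+o(t_k^2).$$

By Theorem 2(i), $d^\top Hd\le q_\lambda(d,u)$. The convex quadratic $q_\lambda(d,\cdot)$ thus attains its minimum on $V(d)$, and (18) characterizes the minimizers. This proves (i).

For every $d'$, the function $q_\lambda(d',\cdot)$ therefore also has a minimizer $u'$ on $U(y,d')$, with a multiplier $\nu'$ satisfying (10). The optimality conditions split into finitely many linear systems, one for each complementarity pattern, with right-hand sides linear in $d'$. By Hoffman's lemma, we can take $\|u'\|+\|\nu'\|\le C\|d'\|$.

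Let $(u_k',\nu_k')$ be such a choice for $d_k$. By (4) and Lemma 4,

$$v(x_k)\ge L(x_k,y_k,\lambda+t_k\nu_k')\ge v(x)+t_k\nabla v(x)^\top d_k+\tfrac{t_k^2}2q_\lambda(d_k,u_k')-o(t_k^2).$$

Any accumulation point $u$ of $(u_k')$ lies in $U(y,d)$ and satisfies $q_\lambda(d,u)\le d^\top Hd$. By (i), it minimizes $q_\lambda(d,\cdot)$ on $V(d)$, and (ii) follows.

Since (18) is solvable for all $d$, it has a linear solution $d\mapsto(Wd,N_\lambda d)$, which satisfies (10). Define

$$\Phi_\lambda(x',y'):=L(x',y',\lambda+N_\lambda(x'-x))-T(x').$$

Under (L) or (P), Lemma 4 and (ii) show that, as $(x',y')\to(x,y)$,

$$\Phi_\lambda(x',y')\ge\sigma\|y'-y-W(x'-x)\|^2-o(\|x'-x\|^2).\tag{19}$$

Under (P), the solution $y(x')$ of (1) is unique, and it is continuous because it is locally bounded with closed graph. By (4), $\Phi_\lambda(x',y(x'))\le v(x')-T(x')=o(\|x'-x\|^2)$. As $\sigma>0$, inequality (19) shows that $W$ is the Jacobian of $y(\cdot)$ at $x$. The component $u$ in (18) is unique by strict convexity. □

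For infinitely smooth data, the inductive argument of Morse and Sard gives expansions of all orders. It cannot replace the proof of Theorem 2, because Sard's theorem needs smoothness that grows with the number of variables.

**Proposition 4 (Expansions of All Orders)** *If the data are $C^\infty$, then for almost every $x$ there is a $C^\infty$ function $\tilde v$ near $x$ such that $v(x')-\tilde v(x')=O(\|x'-x\|^k)$ for every $k$.*

*Proof* Fix index sets $I$ and $J$. Let $\Gamma(x,y,\lambda)$ collect $\nabla_yL$, the $c_i$ with $i\in\mathcal E\cup I$, and the $\lambda_i$ with $i\notin J$. Call a map *flat* at a point if it vanishes there with all its derivatives.

Let $M$ be a smooth submanifold of the $(x,y,\lambda)$-space. We claim that for almost every $x$, each zero of $\Gamma$ in $M$ above $x$ lies on a smooth graph $x'\mapsto(x',\tilde y(x'),\tilde\lambda(x'))$ along which $\Gamma$ is flat at $x$.

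If $\dim M<n$, then $M$ has a null projection. Otherwise we use induction on $\dim M$. The zeros at which $\Gamma|_M$ is not flat lie on countably many hypersurfaces of $M$, each defined in a chart by a partial derivative that vanishes with nonzero gradient. The inductive hypothesis covers them. For the other zeros, Sard's theorem says that the projection $M\to\mathbb R^n$ is a submersion above almost every $x$, and any local section will do.

Apply the claim to the whole space and to a pair in $\mathcal K^0(x)$, with $I=I(x,y)$ and $J=J(\lambda)$. After setting the flat components $\tilde\lambda_i$, $i\notin J$, to zero, we have $\tilde\lambda(x')\in\mathcal M$ near $x$. For bounded $(y',\lambda')\in\mathcal K^0(x')$,

$$L(x',y',\tilde\lambda(x'))\le v(x')\le L(x',\tilde y(x'),\lambda').$$

Put $\tilde v(x'):=f(x',\tilde y(x'))$. The right-hand side is at most $\tilde v(x')+O(\|x'-x\|^k)$. By convexity in $y$, the left-hand side is at least $\tilde v(x')-O(\|x'-x\|^k)$. □

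## 6 Convergence of the smoothing derivatives

### 6.1 Gradient consistency

Let $x\in X^*$, $x_k\to x$ and $\varepsilon_k\searrow0$. Let $(y_k,\lambda_k)$ be the pair in $\mathcal K^{\varepsilon_k}(x_k)$. It suffices to prove each limit below along a subsequence. By Lemma 1, we may therefore assume that $(y_k,\lambda_k)\to(y,\lambda)\in\mathcal K^0(x)$.

Put $J:=J(\lambda)$. We write $D_k$ for derivatives at $(x_k,y_k)$, and $q_k$ for the Hessian form of $L(\cdot,\cdot,\lambda_k)$ at that point.

Fix $d$, and let $\dot y_k$ be the derivative of $y^{\varepsilon_k}$ at $x_k$ along $d$. Set

$$a_k(u):=\big(\lambda_{k,i}D_kc_i(d,u)\big)_{i\in\mathcal I},\qquad Q_k(u):=q_k(d,u)+\varepsilon_k\mu\|u\|^2+\varepsilon_k^{-1}\|a_k(u)\|^2.$$

Differentiating (3) gives $\dot\lambda_{k,i}=\varepsilon_k^{-1}\lambda_{k,i}^2D_kc_i(d,\dot y_k)$ for $i\in\mathcal I$. The differentiated equations say that $\dot y_k$ minimizes $Q_k$ subject to $D_kc_i(d,u)=0$, $i\in\mathcal E$. The chain rule and (3) then give

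$$\begin{gathered}\nabla w^{\varepsilon_k}(x_k)=\nabla_xL(x_k,y_k,\lambda_k),\qquad d^\top\nabla^2w^{\varepsilon_k}(x_k)\,d=Q_k(\dot y_k),\\ \nabla v^{\varepsilon_k}(x_k)^\top d=\nabla w^{\varepsilon_k}(x_k)^\top d-\varepsilon_k\mu y_k^\top\dot y_k-\sum_{i\in\mathcal I}a_{k,i}(\dot y_k).\end{gathered}\tag{20}$$

Let $(\bar u,\nu)$ solve (18) at $(y,\lambda)$. Expand $q_k(d,\cdot)$ around $\bar u$. Its gradient there is $-2\sum_{i\in J}\nu_i\nabla_yc_i(x_k,y_k)+o(1)$, and $\nu^\top D_kc(d,\bar u)\to0$. Hence

$$q_k(d,\dot y_k)\ge q_\lambda(d,\bar u)-2\nu^\top D_kc(d,\dot y_k)-o(1)(1+\|\dot y_k-\bar u\|)+\sigma\|\dot y_k-\bar u\|^2,$$

where $\sigma=0$ in general and $\sigma>0$ under (P). The numbers $\lambda_{k,i}$ with $i\in J\cap\mathcal I$ stay away from zero, so

$$2|\nu^\top D_kc(d,\dot y_k)|\le C\|a_k(\dot y_k)\|\le\|a_k(\dot y_k)\|^2/(2\varepsilon_k)+C^2\varepsilon_k.$$

Combining these estimates, we obtain

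$$\begin{aligned}Q_k(\dot y_k)\ge{}&q_\lambda(d,\bar u)-o(1)(1+\|\dot y_k-\bar u\|)+\sigma\|\dot y_k-\bar u\|^2\\&+\varepsilon_k\mu\|\dot y_k\|^2+\|a_k(\dot y_k)\|^2/(2\varepsilon_k).\end{aligned}\tag{21}$$

**Theorem 4 (Gradient Consistency Almost Everywhere)** *Under the blanket assumptions, for every $x\in X^*$, as $x'\to x$ and $\varepsilon\searrow0$,*

$$\nabla v^\varepsilon(x')\to\nabla v(x),\qquad\nabla w^\varepsilon(x')\to\nabla v(x),\qquad\varepsilon\nabla y^\varepsilon(x')\to0.$$

*Proof* The second limit follows from (20) and Proposition 1.

As $A(x)$ has full row rank, there are $u_k\to\bar u$ with $D_kc_i(d,u_k)=0$ for $i\in\mathcal E$. Then $a_k(u_k)\to0$, so $\varepsilon_kQ_k(\dot y_k)\le\varepsilon_kQ_k(u_k)\to0$. Multiplying (21) by $\varepsilon_k$ gives

$$\mu\|\varepsilon_k\dot y_k\|^2+\tfrac12\|a_k(\dot y_k)\|^2\le o(1)(1+\|\varepsilon_k\dot y_k\|).$$

Thus $\varepsilon_k\dot y_k\to0$ and $a_k(\dot y_k)\to0$. The first limit now follows from (20). □

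### 6.2 Hessian consistency

To bound $Q_k$ from above, we need a direction $u_k$ with $a_k(u_k)=o(\sqrt{\varepsilon_k})$. Dependent gradients and weakly active constraints both obstruct this. We use an argument of Glaeser type [Gla63]: an almost nonnegative function with small value and small curvature has a small slope.

**Theorem 5 (Convergence of Second Derivatives)** *Assume (L) or (P). Let $x\in X^*$, and let $B_\varepsilon$ be the closed ball of center $x$ and radius $\sqrt\varepsilon$. As $\varepsilon\searrow0$:*

*(i) $\max_{B_\varepsilon}\|\nabla w^\varepsilon-\nabla T\|=o(\sqrt\varepsilon)$.*

*(ii) The mean of $\|\nabla^2w^\varepsilon-H(x)\|$ over $B_\varepsilon$ tends to zero. Consequently $\nabla^2w^\varepsilon\to H$ in measure on bounded sets.*

*(iii) Under (P), $\nabla^2w^\varepsilon(x)\to H(x)$, and the Jacobian of $y^\varepsilon$ at $x$ converges to that of the solution mapping of (1).*

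*Proof* Keep the notation above, with $\|x_k-x\|\le\rho_k:=\sqrt{\varepsilon_k}$, and put $H:=H(x)$. For $\eta\in\Lambda(x)$, let $\Phi_\eta$ be the function in (19) associated with the pair $(y,\eta)$.

*Step 1: the size of the multipliers.* By (6) and Theorem 2(i), $f(x_k,y_k)-T(x_k)=O(\varepsilon_k)$. By (3) and (19),

$$-o(\varepsilon_k)\le\Phi_\eta(x_k,y_k)=O(\varepsilon_k)-\varepsilon_k\sum_{i\in J(\eta)\cap\mathcal I}\frac{\eta_i+o(1)}{\lambda_{k,i}}.$$

Hence $\Phi_\eta(x_k,y_k)=O(\varepsilon_k)$, and $J(\eta)\subset J$ for every $\eta\in\Lambda(x)$. Theorem 2(ii) now gives $\lambda_{k,i}=O(\rho_k)$ for $i\notin J$. By (3), $\lambda_{k,i}=O(\varepsilon_k)$ for inequalities inactive at $(x,y)$, and $c_i(x_k,y_k)=O(\varepsilon_k)$ for $i\in J$.

*Step 2: the constraints in $J$.* By Theorem 3(ii), we may take $\bar u\in U(y,d)$ with $q_\lambda(d,\bar u)=d^\top Hd$.

For $\eta\in\Lambda(x)$ and small $|s|$, the vector $\lambda+s(\eta-\lambda)$ is a multiplier with index set $J$. By Theorem 3(i), the affine function $s\mapsto q_{\lambda+s(\eta-\lambda)}(d,\bar u)$ has a local minimum at zero, so it is constant. Therefore

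$$D^2\Phi_\eta(d,\bar u)=q_\eta(d,\bar u)+2(N_\eta d)^\top Dc(d,\bar u)-d^\top Hd=0.$$

Choose $J_0$ with $\mathcal E\subset J_0\subset J$ such that the vectors $\nabla_yc_i(x,y)$, $i\in J_0$, form a basis of the span of those with $i\in J$. There are $u_k\to\bar u$ for which $e_k:=D_kc(d,u_k)$ vanishes on $J_0$. Note that $e_{k,i}\to0$ for $i\in J$.

For each fixed real $s$, inequality (19) and Taylor's formula give

$$-o(\varepsilon_k)\le\Phi_\eta(x_k+s\rho_kd,\,y_k+s\rho_ku_k)\le C\varepsilon_k+s\rho_kD_k\Phi_\eta(d,u_k)+o(\varepsilon_k),$$

with $C$ independent of $s$. Since $s$ is arbitrary, $D_k\Phi_\eta(d,u_k)=o(\rho_k)$.

In this derivative, the terms containing $N_\eta$ are $(N_\eta(x_k-x))^\top e_k$ and $(N_\eta d)^\top c(x_k,y_k)$. They involve only indices in $J$, so both are $o(\rho_k)$. Hence

$$D_kf(d,u_k)+\eta^\top e_k-\nabla T(x_k)^\top d=o(\rho_k)\qquad\text{for every }\eta\in\Lambda(x).\tag{22}$$

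For $j\in J\setminus J_0$, a linear dependence among the gradients gives a multiplier $\eta$ such that $\eta-\lambda$ is supported on $J_0\cup\{j\}$ and $\eta_j\ne\lambda_j$. Subtracting (22) for $\eta$ and for $\lambda$ shows that $e_{k,j}=o(\rho_k)$. Thus $e_{k,i}=o(\rho_k)$ for all $i\in J$, and $D_kf(d,u_k)=\nabla T(x_k)^\top d+o(\rho_k)$.

*Step 3: the weakly active constraints.* By (3) and (20),

$$\nabla w^{\varepsilon_k}(x_k)^\top d=D_kf(d,u_k)+\lambda_k^\top e_k+O(\varepsilon_k).$$

Steps 1 and 2 then give

$$\big(\nabla w^{\varepsilon_k}(x_k)-\nabla T(x_k)\big)^\top d=\sum_{i\in I(x,y)\setminus J}\lambda_{k,i}e_{k,i}+o(\rho_k).$$

In this sum $\lambda_{k,i}=O(\rho_k)$ and $e_{k,i}\to Dc_i(d,\bar u)\le0$. So each term, and hence the left-hand side, is bounded above by $o(\rho_k)$. The same argument with $-d$ shows that the left-hand side is $o(\rho_k)$. This proves (i).

It follows that each term of the sum is $o(\rho_k)$. Therefore $a_k(u_k)=o(\rho_k)$, and

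$$d^\top\nabla^2w^{\varepsilon_k}(x_k)\,d=Q_k(\dot y_k)\le Q_k(u_k)\to d^\top Hd.\tag{23}$$

*Step 4: conclusion.* By (23), the function $d^\top(\nabla^2w^\varepsilon-H)d$ is at most $o(1)$, uniformly on $B_\varepsilon$. It is the derivative along $d$ of $(\nabla w^\varepsilon-\nabla T)^\top d$. By (i) and the divergence theorem, its mean over $B_\varepsilon$ tends to zero. The mean of its absolute value therefore tends to zero too. Polarization gives the first claim in (ii).

The map $H(\cdot)$ is measurable, being an almost everywhere limit of difference quotients. It is thus approximately continuous almost everywhere. So for almost every $x$, the mean over $x'\in B_\varepsilon$ of $\min\{1,\|\nabla^2w^\varepsilon(x')-H(x')\|\}$ tends to zero. Integrating in $x$ over a large ball, and using Fubini's theorem and dominated convergence, gives convergence in measure.

Under (P), relations (21) and (23) yield

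$$\sigma\|\dot y_k-\bar u\|^2\le o(1)(1+\|\dot y_k-\bar u\|).$$

Hence $\dot y_k\to\bar u$ and $Q_k(\dot y_k)\to d^\top Hd$. Taking $x_k=x$ and using Theorem 3(iii) proves (iii). □

### 6.3 Nonconvex two-stage stochastic programs

Let $\theta$ be a first-stage decision in a closed convex set $\Theta$, with a $C^1$ cost $f_0$. Suppose the second stage is (1) with parameter $x(\theta,\xi)$, where $\xi$ is random. Put

$$\mathcal Q(\theta):=\mathbb E\,v(x(\theta,\xi)),\qquad\mathcal Q^\varepsilon(\theta):=\mathbb E\,v^\varepsilon(x(\theta,\xi)).$$

**Corollary 1 (Stationarity of Accumulation Points)** *Let $x(\theta,\xi)$ be measurable in $\xi$ and $C^1$ in $\theta$. Suppose that it and its Jacobian are bounded for $\theta$ in bounded sets, uniformly in $\xi$. Suppose also that $x(\theta,\xi)$ has a density for every $\theta$.*

*Then $\mathcal Q$ is $C^1$, and $\nabla\mathcal Q^\varepsilon\to\nabla\mathcal Q$ uniformly on compact sets. If $\varepsilon_k\searrow0$, $\theta_k\in\Theta$, and the distance from $-\nabla(f_0+\mathcal Q^{\varepsilon_k})(\theta_k)$ to the normal cone $N_\Theta(\theta_k)$ tends to zero, then every accumulation point of $(\theta_k)$ is stationary for $f_0+\mathcal Q$ on $\Theta$.*

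*Proof* The gradients $\nabla v^\varepsilon$ are locally bounded, uniformly for small $\varepsilon$ [BSS21, Thm. 2]. For each $\theta$, we have $x(\theta,\xi)\in X^*$ almost surely. By Theorem 4 and dominated convergence, $\nabla\mathcal Q^\varepsilon(\theta')$ has a limit as $(\theta',\varepsilon)\to(\theta,0)$. The limit is therefore continuous in $\theta$, and the convergence is locally uniform. Since $\mathcal Q^\varepsilon\to\mathcal Q$ by (6), the limit is $\nabla\mathcal Q$. The last claim follows because $N_\Theta$ has a closed graph. □

The corollary allows the second stage to be degenerate for every realization of $\xi$. It does not cover distributions with finite support.

## 7 Examples showing the limits of the results

**Example 1 (The value function need not be a difference of convex functions)** Let $\varphi(t):=\sum_{k\ge0}4^{-k}\cos(2^kt)$. Its derivative is a Weierstrass function, which has a finite derivative at no point [Har16].

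On an interval of length $r$, the trapezoidal rule for the derivative of the $k$th term has error at most $\min\{2^kr^3/12,\ 2^{1-k}r\}$. Summing over $k$ gives

$$\big|\varphi(s)-\varphi(t)-\tfrac12(s-t)(\varphi'(s)+\varphi'(t))\big|\le5(s-t)^2.\tag{24}$$

Put $\alpha(s):=\varphi'(s)/2+5s$ and $\beta(t):=\varphi'(t)/2-5t$. Then $\varphi(s)\le\varphi(t)+(s-t)(\alpha(s)+\beta(t))$, and $|\alpha|\le6$ on $[0,1]$.

Let $Y\subset\mathbb R^3$ be the convex hull of the points $(\varphi(t)-t\beta(t),\beta(t),t)$, $t\in[0,1]$. For $y\in Y$, the last inequality gives $\varphi(s)\le y_1+sy_2+\alpha(s)(s-y_3)$. Equality holds at the point with $t=s$. Hence

$$\varphi(s)=\min_{y\in Y}\{y_1+sy_2+6|s-y_3|\},\qquad s\in[0,1].\tag{25}$$

Write $Y=\{y:h_j(y)\le0\text{ for all }j\ge1\}$, using supporting affine functions with unit gradients, the six coordinate directions among them. Let $\chi$ vanish on $(-\infty,0]$, with $\chi''(t)=e^{-1/t}$ for $t>0$ and $\chi(0)=\chi'(0)=0$. Then $\psi:=\sum_j2^{-j}\chi(h_j)$ is $C^\infty$, convex, nonnegative and superlinear, and its zero set is $Y$. The problem

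$$v(x)=\min\{\psi(y_1,y_2,y_3)+x_1y_1+x_2y_2+6y_4:\ \pm(x_2-x_1y_3)\le y_4\}$$

has $C^\infty$ data and satisfies the blanket assumptions. We have $v(0)=0$, and by (25),

$$\frac{v(t,ts)}t=\min_y\Big\{\frac{\psi(y)}t+y_1+sy_2+6|s-y_3|\Big\}\to\varphi(s)\qquad\text{as }t\searrow0.$$

If $v$ were a difference of convex functions near the origin, so would be $v'(0;\cdot)$, and hence $\varphi$ on $[0,1]$. Then $\varphi'$ would be differentiable almost everywhere there, a contradiction.

Formula (25) also shows that Theorem 2 can fail without the Slater condition, even when $v$ is Lipschitz: write $y\in Y$ as $\psi(y)\le0$. By (24), $\varphi'$ is pointwise Lipschitz wherever $\varphi$ has a second-order expansion. By Stepanov's theorem, such points form a null set.

**Example 2 (Condition (L) cannot be dropped from Theorem 1)** For $(x,y)\in\mathbb R^2$ with norm $\rho>0$, put

$$\kappa:=(M+\ln(1+\rho^{-2}))^{-1/2},\qquad h:=x-y\kappa,\qquad f:=h^2,$$

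and set $h=f=0$ at the origin. There are no constraints. With constants independent of $M\ge1$,

$$|h|\le2\rho,\qquad\nabla h=(1,-\kappa)+O(\kappa^3),\qquad\nabla^2h=O(\kappa^3/\rho).$$

Hence $\nabla^2f=2\nabla h\nabla h^\top+2h\nabla^2h$ extends continuously to the origin, and $f$ is $C^2$. Also $\nabla^2_{yy}f=2\kappa^2+O(\kappa^3)\ge0$ when $M$ is large.

For each $x$, the function $h(x,\cdot)$ has a zero, which is locally bounded in $x$. The blanket assumptions therefore hold, and $v\equiv0$. But $S(0)=\{0\}$ and $D^2f(d,u)=2d^2$ at the origin, so the right-hand side of (12) is $2d^2$.

**Example 3 (The exceptional set in Theorem 4 can be nonempty)** Consider $v(x)=\min\{y_1:y_1\ge0,\ y_1\ge xy_2\}\equiv0$. Substitute $x=\varepsilon s$ and $y_1=\varepsilon z$ in (2). As $\varepsilon\searrow0$, the ratio $v^\varepsilon(\varepsilon s)/\varepsilon$ tends to the component $z(s)$ of the minimizer of

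$$z-\ln z-\ln(z-sy_2)+\tfrac\mu2y_2^2.$$

The optimality conditions are $1/z+1/(z-sy_2)=1$ and $\mu y_2=-s/(z-sy_2)$. They give $z(0)=2$ and $z(1)<2$. By the mean value theorem, there are $x_\varepsilon\in(0,\varepsilon)$ with $\nabla v^\varepsilon(x_\varepsilon)\to z(1)-2\ne0$. Gradient consistency thus fails at the origin, although $v$ is constant.
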